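\documentclass[10pt,a4paper,oneside]{amsart}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{A converse to the Gaussian process limit of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

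\begin{document}

\begin{abstract}
We determine which widths allow a deep network with Gaussian weights and normalized layers to have a Gaussian limit. Let $\tau$ be the sum of the reciprocals of the hidden widths, and let the depth and the activation functions vary arbitrarily. If the networks converge to a continuous non-constant process, then $\tau$ is bounded, and the limit can be Gaussian only if $\tau\to0$. Under a fourth moment condition on the activations, $\tau\to0$ is also sufficient, and the total variation distance from the Gaussian laws has exact order $\tau$, uniformly in the depth. The necessity comes from a lower bound on the variance of the kernel which holds for all measurable activations and is asymptotically attained by the identity. Without normalization, $\tau\to0$ is necessary for a nondegenerate Gaussian limit of the gradient, but not of the values.
\end{abstract}

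\maketitle

\section{Introduction}

A random neural network is close to a Gaussian process when its hidden layers are wide. This was found by Neal \cite{Neal} for one hidden layer, and it is now known for any fixed depth \cite{Matthews,Lee,Hanin23}. These theorems give a sufficient condition on the widths. They do not say how wide the layers have to be.

Asao, Sakamoto and Takagi \cite{AST} separated the roles of the layers. They proved that widening only the last hidden layer produces a \textit{Gaussian mixture}, and that the mixture is Gaussian exactly when its mixing variance is deterministic. In experiments with three hidden layers, they observed that this happens only if all the other layers are widened too. This raises the question of a necessary and sufficient condition on the widths $d_1,\dots,d_L$.

The question is most substantial when the depth grows. The activation function is then usually designed as a function of the depth \cite{Martens,Zhang,LNR}, and one may hope that a good design lets the later layers remove the randomness created by the earlier ones. We show that, in a network whose layers are normalized to unit length, no design can do this without also removing the dependence on the input. Put
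\[
\tau:=\frac1{d_1}+\dots+\frac1{d_L}.
\]
The following is our main theorem; its precise form is Theorem \ref{thm:main}.

\begin{theorem}\label{thm:intro}
Consider a sequence of normalized networks with Gaussian weights. The depth is arbitrary, and the width, the activation function and the bias variance may change from layer to layer and along the sequence. Suppose that the finite-dimensional distributions converge to those of a continuous, non-constant process $S$ on the input sphere.
\begin{itemize}
\item[(1)] The sequence $\tau$ is bounded.
\item[(2)] If $S$ is Gaussian, then $\tau\to0$.
\item[(3)] If $\tau\to0$ and the activation functions satisfy a uniform fourth moment condition, then $S$ is Gaussian.
\end{itemize}
\end{theorem}

Some remarks on this result are in order.

\begin{enumerate}
\item Claims (1) and (2) assume only measurability. The activation need not even act coordinatewise. The condition in (3) holds for every fixed Lipschitz activation, and uniformly for leaky ReLUs of all slopes (Example \ref{ex:regular}).

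\item The result is quantitative. Let $V$ be the variance of the random kernel at two inputs with inner product $\rho\in[0,1)$, and let $f(\rho)$ be its mean. Theorem \ref{thm:lower} states that
\[
V\ \ge\ \tau\,\bigl((1-\rho)f'(\rho)-\omega(V)\bigr)_+^2 ,
\]
where $\omega$ is a universal function with $\omega(v)\to0$ as $v\to0$. The constant $1$ in front of $\tau$ is optimal. Together with a matching upper bound, this shows that the distance from the Gaussian laws has exact order $\tau$ at every depth (Corollary \ref{cor:tv}).

\item Normalization cannot be dropped from the theorem. We construct ordinary networks with arbitrarily many layers of width one which converge to a smooth Gaussian process (Theorem \ref{thm:counter}). However, $\tau\to0$ is again necessary if the gradient at one point has a nondegenerate Gaussian limit (Theorem \ref{thm:gradient}).

\item Unlike \cite{AST}, we treat only Gaussian weights. Our proofs use their rotation invariance.
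\end{enumerate}

The idea of the proof of (2) is statistical. Layer $\ell$ sees the correlation of two inputs only through $d_\ell$ independent samples. By the Cram\'er--Rao inequality, it therefore adds to $V$ at least $1/d_\ell$ times the squared sensitivity of the output to that correlation. The main work is to bound this sensitivity from below at every layer, with no information on the layers before or after it.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:plain} treats networks without normalization. Three technical lemmas are proved in the supplemental material.

\section{Related works}\label{sec:related}

At fixed depth, rates of convergence to the Gaussian limit were obtained in \cite{BT,FHMNP,CP} for Gaussian weights and in \cite{BR,Celli} for general weights. Favaro et al.\ \cite{FHMNP} also prove matching lower bounds in the one-dimensional case, for proportional widths. Celli \cite{Celli} allows a general Lipschitz activation and a depth of order $(\log d)^{1/3}$, where $d$ is the width. If some widths stay finite, the limit is a deep Gaussian process \cite{APH}.

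The quantity $\tau$ was identified by Hanin and Rolnick \cite{HR} and Hanin \cite{Hanin18} for ReLU networks, and Hanin and Nica \cite{HN} showed that it governs log-normal limits of norms. For wider classes of fixed activations at criticality, the ratio of depth to width appears in the perturbative expansions of \cite{RYH,Hanin24}. Li, Nica and Roy \cite{LNR} obtain non-Gaussian mixtures for two families of shaped activations when depth and width are proportional. Buchanan, Gilboa and Wright \cite{BGW} use a martingale over the layers to prove concentration of angles in ReLU networks whose width is nearly linear in the depth. These works concern networks without normalization, and each analyses a prescribed class of activations. We know of no earlier necessary condition for Gaussianity that is uniform over all activations and depths.

Degeneration at large depth and fixed width has been studied for particular kernels in \cite{Duvenaud,Dunlop,KM}. Kozdoba and Mannor \cite{KM} find a constant limit in one phase, and a non-Gaussian limit which is exchangeable in the inputs in the other. This agrees with Theorem \ref{thm:intro}(1).

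The description of a layer by a power series with non-negative coefficients is standard at infinite width \cite{DFS}; we use it at finite width. The addition of the terms $1/d_\ell$ is analogous to Stam's inequality for reciprocals of Fisher information \cite{Stam}.

\section{Main result}\label{sec:main}

In subsection \ref{sub:mix} we relate the Gaussianity of a mixture to the variance of its covariance. In subsection \ref{sub:grad} we prove an inequality for a class of Markov kernels on $[-1,1]$, and in subsection \ref{sub:net} we apply it to neural networks. Subsection \ref{sub:sharp} shows that the resulting bound is sharp. Throughout, $C$ denotes a universal constant which may change from line to line, and $|\cdot|$ is the Euclidean norm.

\subsection{Gaussian mixtures}\label{sub:mix}

For a random positive semidefinite matrix $K$, we write $\cN(0,K)$ for the law of a vector which, given $K$, is centered Gaussian with covariance $K$. The next lemma is a quantitative form of the criterion in \cite[\S3.2]{AST}. Estimates like (3) are developed in \cite{FHMNP,CP}.

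\begin{lemma}\label{lem:mix}\
\begin{itemize}
\item[(1)] Let $K_n\ge0$ be scalar. If $\cN(0,K_n)$ converges weakly to a Gaussian law of variance $v$, then $K_n\to v$ in probability.
\item[(2)] If $K$ is a $2\times2$ matrix with unit diagonal, then $\TV(\cN(0,K),\nu)\ge\Var(K_{12})/(6e^4)$ for every Gaussian law $\nu$.
\item[(3)] If $K_0$ is a deterministic $N\times N$ matrix with eigenvalues at least $\lambda>0$, then
\[
\TV(\cN(0,K),\cN(0,K_0))\le C(N,\lambda)\bigl(|\bE K-K_0|+\bE|K-K_0|^2\bigr).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(1) The characteristic functions at $\sqrt2$ and $2$ give $\bE e^{-K_n}\to e^{-v}$ and $\bE e^{-2K_n}\to e^{-2v}$. Hence $e^{-K_n}\to e^{-v}$ in $L^2$.

(2) The difference of the two coordinates has characteristic function $\Phi(t)=\bE e^{-t^2(1-K_{12})}$, so
\[
\Phi(\sqrt2)-\Phi(1)^2=\Var(e^{K_{12}-1})\ge e^{-4}\Var(K_{12}).
\]
The corresponding function $\Phi_\nu$ satisfies $|\Phi_\nu(\sqrt2)|=|\Phi_\nu(1)|^2$, and $|\Phi-\Phi_\nu|\le2\TV$.

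(3) For a Borel set $B$, the function $M\mapsto\cN(0,M)(B)$ of a deterministic matrix takes values in $[0,1]$. On $|M-K_0|\le\lambda/2$, its first two derivatives are bounded in terms of $N$ and $\lambda$. Hence its first order Taylor remainder at $K_0$ is at most $C(N,\lambda)|M-K_0|^2$ for all $M$. Put $M=K$ and take expectations.
\end{proof}

\subsection{A gradient inequality for admissible kernels}\label{sub:grad}

Let $\cA$ be the algebra of real power series $H(r)=\sum_{k\ge0}c_kr^k$ with $\|H\|:=\sum_k|c_k|<\infty$. Let $\cS\subset\cA$ consist of the series with $c_k\ge0$ and $\sum_kc_k=1$. The set $\cS$ is closed under products and composition. Its elements are increasing and convex on $[0,1]$.

\begin{definition}
A Markov kernel $P$ on $[-1,1]$ is \textit{admissible} if the operator $PH(s):=\int H(r)P(s,dr)$ maps $\cS$ into $\cS$.
\end{definition}

A composition of admissible kernels is admissible, and $\|PH\|\le\|H\|$. In this subsection $P$ is admissible, $r$ and $\tilde r$ are independent random variables with law $P(0,\cdot)$, and
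\[
\Lambda(H):=(PH)'(0),\qquad w(r):=\frac{1-r^2}{\sqrt{1+r^2}}.
\]
Inside $\Lambda$, the symbol $r^k$ stands for the monomial. We have $1-|r|\le w(r)\le\sqrt2(1-|r|)$. For $F\in\cS$, the product $wF'$ is defined to be $0$ at $\pm1$.

\begin{lemma}\label{lem:basic}\
\begin{itemize}
\item[(1)] For $k\ge1$, we have $\bE r^k\ge0$ and $0\le\Lambda(r^k)\le1-\bE r^k$.
\item[(2)] If $H\in\cA$ is non-negative on $[-1,1]$, then $\Lambda(H)^2\le4\|H\|\,\bE H(r)$.
\item[(3)] We have $\Lambda(r^2)\le2u\,w(u)$, where $u=(\bE r^2)^{1/2}$.
\item[(4)] Suppose that, along a sequence of admissible kernels and positive integers $j$, the variable $r^j$ tends to a constant $u$ in probability. Then $\Lambda(r^{Nj})-Nu^{N-1}\Lambda(r^j)\to0$ for each fixed integer $N\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) The numbers $\bE r^k$ and $\Lambda(r^k)$ are the first two coefficients of $P(r^k)\in\cS$.

(2) For $|s|\le1$, we have $0\le PH(s)\le\bE H(r)+\Lambda(H)s+\|H\|s^2$. Since $|\Lambda(H)|\le\|H\|$, the right side attains its minimum over $\bR$ in $[-1,1]$. Its discriminant is therefore non-positive.

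(3) Put $b=\Lambda(r^2)$. If $u^2\ge1/3$, then $b\le1-u^2\le2u\,w(u)$. If $u=0$, then $b=0$ by (2). If $0<u^2<1/3$, we use
\[
0\le P(r^2)(-s)\le u^2-bs+(1-u^2-b)s^2
\]
at $s=u/\sqrt{1-u^2}$. This gives $b\le2u(1-u^2)/(u+\sqrt{1-u^2})$, and the denominator is at least $\sqrt{1+u^2}$.

(4) Write $v^N-u^N-Nu^{N-1}(v-u)=(v-u)^2(\pi_1(v)-\pi_2(v))$ with polynomials $\pi_1,\pi_2$ that are non-negative on $[-1,1]$. The functions $(r^j-u)^2\pi_i(r^j)$ are non-negative, have bounded norms, and have means tending to $0$. Apply (2) to them.
\end{proof}

\begin{lemma}\label{lem:monomial}
For every $\delta>0$ there is $\varepsilon>0$ such that, for every admissible $P$ and every $k\ge1$,
\[
\bE|r^k-\tilde r^k|\le\varepsilon\quad\Longrightarrow\quad\Lambda(r^k)\le\bE\bigl[k|r|^{k-1}w(r)\bigr]+\delta.
\]
\end{lemma}
\begin{proof}
Suppose that the conclusion fails along a sequence of pairs $(P,k)$ with $\bE|r^k-\tilde r^k|\to0$. Passing to a subsequence, $r^k$ tends in probability to a constant $t$, and either $k$ is constant or $k\to\infty$. By Lemma \ref{lem:basic}(1), we have $t\in[0,1]$.

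Let $k$ be constant and put $u=t^{1/k}$. Then $\bE[k|r|^{k-1}w(r)]\to ku^{k-1}w(u)$. If $k$ is odd, then $r\to u$, and parts (4) and (1) of Lemma \ref{lem:basic} give
\[
\limsup\Lambda(r^k)\le ku^{k-1}(1-u)\le ku^{k-1}w(u).
\]
If $k$ is even, then $r^2\to u^2$, and parts (4) and (3) give $\limsup\Lambda(r^k)\le\frac k2u^{k-2}\cdot2u\,w(u)$. In both cases we have a contradiction.

Let $k\to\infty$. Fix $N\ge2$ and put $j=2\lfloor k/(2N)\rfloor$. Since $j$ is even and $|r|^k\to t$, we have $r^j\to t^{1/N}$. The function $r^{Nj}-r^k$ is non-negative on $[-1,1]$, and its mean tends to $0$. Hence parts (2), (4) and (1) give
\[
\limsup\Lambda(r^k)=\limsup\Lambda(r^{Nj})\le Nt^{1-1/N}(1-t^{1/N}).
\]
If $t=0$, the right side is $0$, a contradiction. If $t>0$, letting $N\to\infty$ gives $\limsup\Lambda(r^k)\le t\log(1/t)$. But
\[
k|r|^{k-1}w(r)\ge k|r|^{k-1}(1-|r|)\longrightarrow t\log(1/t)
\]
in probability, so Fatou's lemma gives a contradiction again.
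\end{proof}

The next proposition is the key to the main theorem. It says that an admissible kernel cannot amplify a slope, measured with the weight $w$, without creating variance. We do not assume that $r$ itself is concentrated.

\begin{proposition}\label{prop:key}
There is a non-decreasing function $\omega\colon[0,1]\to[0,1]$, with $\omega(v)\to0$ as $v\to0$, such that
\[
\Lambda(F)\le\bE\bigl[w(r)|F'(r)|\bigr]+\omega\bigl(\Var F(r)\bigr)
\]
for every admissible $P$ and every $F\in\cS$.
\end{proposition}
\begin{proof}
Let $\omega(v)$ be the supremum of $(\Lambda(F)-\bE[w(r)|F'(r)|])_+$ over all pairs $(P,F)$ with $\Var F(r)\le v$. It is at most $1$, and we have to show that it tends to $0$. Take such a pair with $0<v<1$, and write
\[
F=\sum_kp_kr^k,\qquad y=\bE F(r),\qquad D=\bE[F(|r|)-F(r)]\ge0,\qquad\eta=v^{1/3}.
\]

\textit{Step 1.} We show that
\begin{equation}\label{eq:D}
D\le\eta+4\eta^{1/3}+\frac4{\log(1/\eta)}.
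\end{equation}
This is clear if $y+\eta\ge1$. Otherwise, since $y\ge F(0)$ by Lemma \ref{lem:basic}(1), there is $q\in(0,1)$ with $F(q)=y+\eta$. Chebyshev's inequality gives $\bP(r>q)\le\eta$. For odd $m$, the inequality $\bE r^m\ge0$ then implies
\[
\bE|r|^m\le2\,\bE r_+^m\le2(q^m+\eta).
\]
If $q<\eta$, we take $m=1$ and get $\bE|r|^k\le4\eta$ for all $k\ge1$. If $q\ge\eta$, let $m$ be the largest odd integer with $q^m\ge\eta$. Then $\bE|r|^m\le4q^m$ and $q^{3m}\le q^{m+2}<\eta$. For $k>m$, this gives $\bE|r|^k\le4\eta^{1/3}$. For $k\le m$, Jensen's inequality gives
\[
\bE|r|^k\le4^{k/m}q^k\le q^k+\frac{3k}mq^k\le q^k+\frac3{e\,m\log(1/q)}\le q^k+\frac4{\log(1/\eta)}.
\]
Summing against $p_k$, we obtain \eqref{eq:D}.

\textit{Step 2.} The differences $|r|^k-|\tilde r|^k$ have the same sign for all $k$. Hence
\[
\sum_kp_k\bE|r^k-\tilde r^k|\le\bE\bigl|F(|r|)-F(|\tilde r|)\bigr|+2D\le\sqrt{2v}+4D.
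\]
Let $\delta$ and $\varepsilon$ be as in Lemma \ref{lem:monomial}. We apply that lemma to those $k$ which satisfy its hypothesis, and use $\Lambda(r^k)\le1$ for the others. By Markov's inequality,
\begin{equation}\label{eq:step2}
\Lambda(F)\le\bE\bigl[w(r)F'(|r|)\bigr]+\delta+\frac{\sqrt{2v}+4D}{\varepsilon}.
\end{equation}

\textit{Step 3.} It remains to replace $F'(|r|)$ by $|F'(r)|$. Let $F_e$ and $F_o$ be the even and odd parts of $F$. For $r=-u\in(-1,0)$, we have
\[
F'(|r|)-|F'(r)|=2\min\{F_e'(u),F_o'(u)\},\qquad F(|r|)-F(r)=2F_o(u).
\]
The elementary bounds $k(1-u)u^{k-2}\le2$ for $k\ge2$, and $k(1-u)u^{k/2}\le1$ for $k\ge1$, give
\[
(1-u)F_e'(u)\le2u,\qquad(1-u)F_o'(u)\le\frac1u\sum_{k\text{ odd}}p_ku^{k/2}\le\frac{F_o(u)^{1/2}}u.
\]
Bounding the minimum by the geometric mean, we get $w(r)(F'(|r|)-|F'(r)|)\le4F_o(u)^{1/4}$. The replacement therefore costs at most $4D^{1/4}$ in expectation. By \eqref{eq:D} and \eqref{eq:step2}, $\limsup_{v\to0}\omega(v)\le\delta$, and $\delta$ is arbitrary.
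\end{proof}

\subsection{The criterion for deep neural networks}\label{sub:net}

\subsubsection*{{\bf Settings}}
The inputs lie on the unit sphere $\bS\subset\bR^{d_0}$, where $d_0\ge2$ is fixed.

\begin{definition}[Neural networks]\label{def:nn}
Let $\beta_0\in[0,1)$, and let $\varphi_\ell\colon\bR^{d_\ell}\to\bR^{m_\ell}$, $1\le\ell\le L$, be measurable maps. Let $W_1,\dots,W_{L+1}$ be independent matrices with independent standard Gaussian entries, where $W_\ell$ has $d_\ell$ rows and $d_{L+1}=1$. We put
\[
h^0(x)=\bigl(\sqrt{1-\beta_0}\,x,\sqrt{\beta_0}\bigr),\qquad z^\ell(x)=W_\ell h^{\ell-1}(x),\qquad h^\ell(x)=\varphi_\ell(z^\ell(x)).
\]
The \textit{output} is $S(x)=W_{L+1}h^L(x)$, and the \textit{kernel} is $K(x,y)=\langle h^L(x),h^L(y)\rangle$. The network is \textit{normalized} if $|\varphi_\ell(z)|=1$ for all $\ell$ and $z$.
\end{definition}

The output is a Gaussian mixture with random covariance $K$. A constant coordinate of $h^\ell$ produces a Gaussian bias in the next layer. The basic normalized example is an activation function $\sigma_\ell\colon\bR\to\bR$, applied coordinatewise and followed by root mean square normalization:
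\begin{equation}\label{eq:rms}
\varphi_\ell(z)=\Bigl(\sqrt{1-\beta_\ell}\,\frac{\sigma_\ell(z)}{|\sigma_\ell(z)|},\ \sqrt{\beta_\ell}\Bigr),\qquad\beta_\ell\in[0,1].
\end{equation}
The quotient is read as a fixed unit vector when $\sigma_\ell(z)=0$.

In the rest of this section, all networks are normalized. For $r\in[-1,1]$, let $X,Y\in\bR^{d_\ell}$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $r$. Let $P_\ell(r,\cdot)$ be the law of $\langle\varphi_\ell(X),\varphi_\ell(Y)\rangle$. For two inputs $x,y$, the correlations
\[
\rho_\ell:=\langle h^\ell(x),h^\ell(y)\rangle
\]
form a Markov chain with kernels $P_1,\dots,P_L$, and $\rho_L=K(x,y)$.

\begin{lemma}\label{lem:adm}
Each $P_\ell$ is admissible.
\end{lemma}
\begin{proof}
Let $c_\alpha$ be the vector-valued coefficients of $\varphi_\ell^{\otimes k}$ in the orthonormal Hermite basis on $\bR^{d_\ell}$. Then
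\[
\bE\langle\varphi_\ell(X),\varphi_\ell(Y)\rangle^k=\sum_\alpha|c_\alpha|^2r^{|\alpha|},\qquad\sum_\alpha|c_\alpha|^2=\bE|\varphi_\ell(X)|^{2k}=1.\qedhere
\]
\end{proof}

Put $F_L(r)=r$ and $F_{\ell-1}=P_\ell F_\ell$. Then $F_\ell\in\cS$, and $F_\ell(\rho_\ell)=\bE[K(x,y)\mid W_1,\dots,W_\ell]$. In particular,
\[
\bE[S(x)S(y)]=\bE K(x,y)=f(\langle x,y\rangle),\qquad f(\rho):=F_0(\beta_0+(1-\beta_0)\rho).
\]
We call $f\in\cS$ the \textit{covariance function} of the network.

\begin{lemma}\label{lem:CR}
For any two inputs,
\[
\Var K(x,y)\ge\sum_{\ell=1}^L\frac1{d_\ell}\,\bE\bigl[(wF_{\ell-1}')(\rho_{\ell-1})^2\bigr].
\]
\end{lemma}
\begin{proof}
Martingale increments are orthogonal, so $\Var\rho_L=\sum_\ell\bE\Var(F_\ell(\rho_\ell)\mid\rho_{\ell-1})$. Given $\rho_{\ell-1}=r\in(-1,1)$, the variable $F_\ell(\rho_\ell)$ is a bounded statistic of $d_\ell$ independent Gaussian pairs with correlation $r$, and its mean is $F_{\ell-1}(r)$. The Fisher information of one pair about $r$ is $(1+r^2)/(1-r^2)^2=w(r)^{-2}$. By the Cram\'er--Rao inequality, the conditional variance is at least $w(r)^2F_{\ell-1}'(r)^2/d_\ell$. For $r=\pm1$ there is nothing to prove.
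\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every normalized network and all inputs with $\rho=\langle x,y\rangle\in[0,1)$, the variance $V=\Var K(x,y)$ satisfies
\[
V\ge\tau\,\bigl((1-\rho)f'(\rho)-\omega(V)\bigr)_+^2.
\]
\end{theorem}
\begin{proof}
Fix $0\le\ell<L$. Let $P(s,\cdot)$ be the law of $\rho_\ell$ for two inputs with inner product $\rho+(1-\rho)s$. This affine function of $s$ belongs to $\cS$, so $P$ is admissible by Lemma \ref{lem:adm}. We have $PF_\ell(s)=f(\rho+(1-\rho)s)$, and hence $\Lambda(F_\ell)=(1-\rho)f'(\rho)$. Since $\Var F_\ell(\rho_\ell)\le V$, Proposition \ref{prop:key} gives
\[
\bE|(wF_\ell')(\rho_\ell)|\ge(1-\rho)f'(\rho)-\omega(V).
\]
The theorem follows from Jensen's inequality and Lemma \ref{lem:CR}.
\end{proof}

We turn to the upper bound, which needs a moment condition.

\begin{definition}\label{def:regular}
Let $\sigma\colon\bR\to\bR$ satisfy $0<\bE\sigma(X)^2<\infty$ for $X\sim\cN(0,1)$. We say that $\sigma$ is \textit{$\kappa$-regular} if
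\[
\bE(\sigma(X)\pm\sigma(Y))^4\le\kappa\bigl(\bE(\sigma(X)\pm\sigma(Y))^2\bigr)^2
\]
for both signs and all jointly Gaussian $X,Y\sim\cN(0,1)$. A network is \textit{$\kappa$-regular} if all its layers have the form \eqref{eq:rms} with $\kappa$-regular $\sigma_\ell$.
\end{definition}

For such a pair with correlation $r$, put $\hat\sigma(r)=\bE[\sigma(X)\sigma(Y)]/\bE\sigma(X)^2$. The Hermite expansion shows that $\hat\sigma\in\cS$. With $q_\ell=\beta_\ell+(1-\beta_\ell)\hat\sigma_\ell$, the \textit{infinite-width kernel} is $K^\infty(x,y)=q_L\circ\dots\circ q_1(\rho_0)$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\kappa$-regular network and all inputs $x,y$,
\[
|\bE K(x,y)-K^\infty(x,y)|+\bE\bigl(K(x,y)-K^\infty(x,y)\bigr)^2\le C\kappa\tau.
\]
If the matrix of $K^\infty$ on $N$ inputs has eigenvalues at least $\lambda>0$, then the law of the $N$ outputs is within $C(N,\lambda)\kappa\tau$ of $\cN(0,K^\infty)$ in total variation.
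\end{theorem}
\begin{proof}
Put $Q_\ell H=H\circ q_\ell$, so that $\|Q_\ell H\|\le\|H\|$. Lemma \ref{lem:onelayer} in the supplemental material, applied to $H(\beta_\ell+(1-\beta_\ell)\,\cdot\,)$, gives $\sup_{[-1,1]}|P_\ell H-Q_\ell H|\le C\kappa\|H\|/d_\ell$. Now
\[
P_1\cdots P_L-Q_1\cdots Q_L=\sum_{\ell=1}^LP_1\cdots P_{\ell-1}(P_\ell-Q_\ell)Q_{\ell+1}\cdots Q_L,
\]
and Markov operators do not increase the supremum norm. Hence
\[
|\bE H(K(x,y))-H(K^\infty(x,y))|\le C\kappa\tau\|H\|.
\]
Take $H(r)=r$ and $H(r)=(r-K^\infty(x,y))^2$, whose norms are at most $4$. The second claim follows from Lemma \ref{lem:mix}(3).
\end{proof}

\begin{corollary}\label{cor:tv}
For each $a>0$ there are $c(a),C(a)>0$ with the following property. Consider a normalized network and inputs with $\rho=\langle x,y\rangle\in[0,1)$ and $(1-\rho)f'(\rho)\ge a$. Let $\Delta$ be the total variation distance from the law of $(S(x),S(y))$ to the set of all Gaussian laws. Then
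\[
\Delta\ge c(a)\min\{\tau,1\}.
\]
If the network is $\kappa$-regular, then also $\Delta\le C(a)\kappa\tau$.
\end{corollary}
\begin{proof}
Choose $v_a>0$ with $\omega(v_a)\le a/2$. Theorem \ref{thm:lower} gives
\begin{equation}\label{eq:minbound}
\Var K(x,y)\ge\min\{v_a,\ a^2\tau/4\},
\end{equation}
and Lemma \ref{lem:mix}(2) gives the lower bound. By convexity, $0\le f(\rho)\le1-a$, so the mean of the $2\times2$ kernel matrix has eigenvalues at least $a$. Apply Lemma \ref{lem:mix}(3) with this mean as $K_0$, and use Theorem \ref{thm:upper}.
\end{proof}

The next proposition treats large $\tau$. It says that a fixed share of the change of the output along a chain of inputs then occurs in a single step.

\begin{proposition}\label{prop:jump}
For every normalized network and all $x_0,\dots,x_N\in\bS$,
\[
\bE\bigl(S(x_0)-S(x_N)\bigr)^2\le C\,\bE\Bigl[1\wedge\max_i\bigl(S(x_i)-S(x_{i-1})\bigr)^2\Bigr]+\frac{CN\log N}{\sqrt\tau}.
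\]
\end{proposition}
\begin{proof}
Sum Lemma \ref{lem:CR} over the at most $N^2$ pairs of inputs, and use $\Var K\le1$. We find a layer $0\le\ell<L$ such that, with $r_{ij}=\langle h^\ell(x_i),h^\ell(x_j)\rangle$,
\[
\bE\max_{i<j}|(wF_\ell')(r_{ij})|\le N/\sqrt\tau.
\]
Put $G=1-F_\ell$. Lemma \ref{lem:chain} in the supplemental material gives
\[
\bE G(r_{0N})\le C\,\bE\max_iG(r_{i-1,i})+CN\log N/\sqrt\tau.
\]
The left side equals $\frac12\bE(S(x_0)-S(x_N))^2$. Given all hidden layers, $S(x_i)-S(x_{i-1})$ is centered Gaussian with variance $2(1-K(x_{i-1},x_i))\le4$. Therefore
\[
G(r_{i-1,i})\le C\,\bE\bigl[1\wedge(S(x_i)-S(x_{i-1}))^2\bigm|W_1,\dots,W_\ell\bigr].
\]
Take the maximum over $i$ and then the expectation.
\end{proof}

We call a process on $\bS$ \textit{nondegenerate} if its sample paths are continuous and are non-constant with positive probability. We can now state and prove the main theorem.

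\begin{theorem}[Criterion for Gaussianity]\label{thm:main}
Let $S_n$ be the outputs of any sequence of normalized networks, and let $\tau_n$ be their sums of reciprocal widths. Suppose that the finite-dimensional distributions of $S_n$ converge to those of a nondegenerate process $S$.
\begin{itemize}
\item[(1)] We have $\sup_n\tau_n<\infty$.
\item[(2)] If $S$ is Gaussian, then $\tau_n\to0$.
\item[(3)] If all the networks are $\kappa$-regular for one $\kappa$, then $S$ is Gaussian if and only if $\tau_n\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) Suppose that $\tau_n\to\infty$ along a subsequence. Let $x_0=x,\dots,x_N=y$ be equally spaced points on a geodesic. Proposition \ref{prop:jump} and Fatou's lemma give
\[
\bE(S(x)-S(y))^2\le C\,\bE\Bigl[1\wedge\max_i(S(x_i)-S(x_{i-1}))^2\Bigr].
\]
By continuity of the paths, the right side tends to $0$ as $N\to\infty$. Hence $S$ is almost surely constant, a contradiction.

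(2) Every $S_n(x)$ is standard Gaussian. By uniform integrability, the covariance functions $f_n$ converge pointwise to a function $f$ with $\bE[S(x)S(y)]=f(\langle x,y\rangle)$, and $f(\rho)\to1$ as $\rho\to1$. If $f(0)=1$, then $f=1$ on $[0,1]$ by monotonicity, and $S$ is constant. Thus $f(0)<1$, and $f(\rho)>f(0)$ for some $\rho\in(0,1)$. By convexity, $f_n'(\rho)\ge(f_n(\rho)-f_n(0))/\rho$. So there is $a>0$ with $(1-\rho)f_n'(\rho)\ge a$ for large $n$.

Take $x,y$ with $\langle x,y\rangle=\rho$. Lemma \ref{lem:mix}(1), applied to $S_n(x)-S_n(y)$, shows that the bounded variables $K_n(x,y)$ tend to a constant in probability. Hence $\Var K_n(x,y)\to0$, and \eqref{eq:minbound} forces $\tau_n\to0$.

(3) If $\tau_n\to0$, then Theorem \ref{thm:upper} gives $\Var K_n(x,y)\to0$ for all $x,y$. Thus $K_n(x,y)\to f(\langle x,y\rangle)$ in probability, and $S$ is Gaussian.
\end{proof}

\subsection{Simple verification}\label{sub:sharp}

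We test Theorem \ref{thm:lower} on the network \eqref{eq:rms} with $\sigma_\ell(t)=t$ and no biases, at two orthogonal inputs. The function $P_\ell(r^2)\in\cS$ is even and takes the value $1/d_\ell$ at $0$. Hence $\bE\rho_\ell^2\le1/d_\ell+\bE\rho_{\ell-1}^2$, and so $V\le\tau$.

On the other hand, $|f(\rho)-\rho|\le C\tau$ by Theorem \ref{thm:upper}. Since $f(\frac12)\le f(0)+\frac14+\frac14f'(0)$, we get $f'(0)\ge1-C\tau$. Thus both sides of Theorem \ref{thm:lower} are $(1+o(1))\tau$ as $\tau\to0$, for every choice of depth and widths. In particular, the constant in that theorem cannot be improved. Among networks with $f'(0)$ bounded below, the identity activation asymptotically minimizes the noise-to-signal ratio $V/f'(0)^2$.

\section{Networks without normalization}\label{sec:plain}

We call a network \textit{ordinary} if $\varphi_\ell(z)=(\sigma_\ell(z)/\sqrt{d_\ell},\,c_\ell)$ with constants $c_\ell\ge0$. This is the usual fully connected network, with the weight variances absorbed in the $\sigma_\ell$. The length of $h^\ell(x)$ can now carry information about $x$. We give two situations in which wide layers are still necessary, and one in which they are not.

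\subsection{Fixed depth and fixed activations}

The following is the analogue, for Gaussian weights and at the level of processes, of the observation in \cite[\S4.2]{AST}.

\begin{proposition}
Consider ordinary networks in which only the widths vary. Suppose that each $\sigma_\ell$ is bounded by a polynomial and is not almost everywhere constant. If the finite-dimensional distributions converge to those of a nondegenerate Gaussian process $S$, then every hidden width tends to infinity.
\end{proposition}
\begin{proof}
Otherwise there are $\ell$ and a subsequence along which $d_1,\dots,d_{\ell-1}\to\infty$ and $d_\ell=d$ is constant. Fix $x\ne\pm y$. The Gram matrix of $h^0(x),h^0(y)$ is positive definite. The map $M\mapsto\bE[\sigma_j(Z)\sigma_j(Z)^{\top}]$, where $Z\sim\cN(0,M)$, is continuous on positive definite $2\times2$ matrices. Its values are positive definite, because $Z$ has a positive density and $\sigma_j$ is not almost everywhere constant. By Chebyshev's inequality and induction, the Gram matrix of $h^{\ell-1}(x),h^{\ell-1}(y)$ tends in probability to a deterministic positive definite matrix. Hence the law of $(z^\ell(x),z^\ell(y))$ converges in total variation to a law with positive density on $\bR^{2d}$.

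Let $u_n(z,z')$ be the mean of $\exp(-|h^L(x)-h^L(y)|^2)$ when the later layers are run from $z^\ell(x)=z$ and $z^\ell(y)=z'$. This function does not depend on $x,y$. By Lemma \ref{lem:mix}(1), $|h^L(x)-h^L(y)|^2$ tends in probability to $v(x,y):=\bE(S(x)-S(y))^2$. Thus $u_n\to e^{-v(x,y)}$ locally in Lebesgue measure. It follows that $v(x,y)$ is the same for all $x\ne\pm y$. Letting $y\to x$ gives $v=0$, so $S$ is constant, a contradiction.
\end{proof}

\subsection{Convergence of the gradient}

Let $d_0\ge3$. Fix $x\in\bS$ and two linearly independent tangent vectors at $x$. We write $\nabla S(x)\in\bR^2$ for the two directional derivatives.

\begin{theorem}\label{thm:gradient}
Consider any sequence of networks as in Definition \ref{def:nn} in which each $\varphi_\ell$ is almost surely differentiable at $z^\ell(x)$. If $\nabla S_n(x)$ converges in law to a Gaussian vector with nonsingular covariance, then $\tau_n\to0$.
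\end{theorem}

The proof extends the factorization of volumes under products of Gaussian matrices \cite{Newman,HN} to nonlinear layers.

\begin{proof}
Let $J_\ell$ be the matrix whose two columns are the derivatives of $h^\ell$ at $x$, and put $\area(J)=\det(J^\top J)^{1/2}$. Then $\nabla S(x)$ has law $\cN(0,J_L^\top J_L)$. By Lemma \ref{lem:mix}(1), applied to linear combinations of the coordinates, $A:=\area(J_L)$ tends to a positive constant in probability.

Let $\Sigma_\ell$ be the pair consisting of $h^\ell(x)$ and the range of $J_\ell$ if $J_\ell$ has rank $2$, and an absorbing state otherwise. Suppose that $J_{\ell-1}$ has rank $2$. Choose, as a measurable function of $\Sigma_{\ell-1}$, an orthonormal basis $e,e'$ of its range with $e\perp h^{\ell-1}(x)$. Write $W_\ell e=\chi_\ell\theta$ with $\chi_\ell>0$ and $|\theta|=1$. Given the earlier layers, $\chi_\ell$ has the chi distribution with $d_\ell$ degrees of freedom. It is independent of the triple $(\theta,W_\ell e',z^\ell(x))$, whose law depends only on $\Sigma_{\ell-1}$. We have
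\[
\area(J_\ell)=\area(J_{\ell-1})\,\chi_\ell R_\ell,\qquad R_\ell:=\area\bigl(D\varphi_\ell(z^\ell(x))\,[\theta,\ W_\ell e']\bigr),
\]
and both $R_\ell$ and $\Sigma_\ell$ are functions of the triple. In the absorbing state, put $R_\ell=0$ and draw $\chi_\ell$ independently.

The transition law of $(\Sigma_\ell,R_\ell,\chi_\ell)$ is thus the product of a kernel depending only on $\Sigma_{\ell-1}$ and a fixed chi distribution. Hence $\chi_1,\dots,\chi_L$ are independent of each other and of $(R_1,\dots,R_L)$. With $\mathrm i=\sqrt{-1}$, the product formula for the gamma function gives
\[
\bigl|\bE[A^{\mathrm i};A>0]\bigr|\le\prod_\ell\frac{|\Gamma((d_\ell+\mathrm i)/2)|}{\Gamma(d_\ell/2)}=\prod_\ell\prod_{j\ge0}\Bigl(1+\frac1{(d_\ell+2j)^2}\Bigr)^{-1/2}\le2^{-\tau/4}.
\]
Here we used $1+u\ge2^u$ on $[0,1]$ and $\sum_j(d+2j)^{-2}\ge1/(2d)$. The left side tends to $1$, so $\tau_n\to0$.
\end{proof}

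\subsection{A Gaussian limit through layers of width one}

\begin{theorem}\label{thm:counter}
Let $k_n$ be any positive integers. There are ordinary networks, the $n$-th of which has $k_n$ hidden layers of width one, whose finite-dimensional distributions converge to those of the centered Gaussian process with covariance $\exp(-|x-y|^2)$.
\end{theorem}
\begin{proof}
We encode the input in the length of the hidden vector and decode it at the end. All $c_\ell$ are $0$. Below, ``with high probability'' means with probability at least $1-1/n$ for each fixed input.

\textit{Encoding.} Let $d_1=n$, and write $z^1(x)=\sqrt{1-\beta_0}\,Wx+\sqrt{\beta_0}\,b$. Choose $\beta_0$ so close to $1$ that, with high probability, the coordinates of $z^1(x)$ are ordered like those of $b$. Partition $\bR$ into finitely many intervals $I_1,I_2,\dots$, each with a marked point, so that with high probability rounding to the marked points moves every coordinate by at most $\sqrt{1-\beta_0}/n$. Put $\sigma_1=(n+1)^{j/2}$ on $I_j$.

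The digits of $n|h^1(x)|^2$ in base $n+1$ count the coordinates in each interval. So $|h^1(x)|$ takes finitely many positive values $s_1<\dots<s_M$, and it determines the sorted rounded vector. Let $u_a$ be the vector determined by $s_a$, divided by $\sqrt{n(1-\beta_0)}$. Define $a(x)$ by $|h^1(x)|=s_{a(x)}$. With probability tending to $1$, the distance $|u_{a(x)}-u_{a(y)}|$ is within $2/n$ of $|W(x-y)|/\sqrt n$. Hence it tends to $|x-y|$ in probability.

\textit{Separation.} Choose $B$ so that the modulus of a product of $k_n$ independent standard Gaussians lies in $[2/B,B/2]$ with high probability. Let $\sigma_2(t)=1_{\{|t|>T\}}$ and $t_a=\bP(s_a|Z|>T)^{1/2}$, where $Z\sim\cN(0,1)$. As $T\to\infty$ we have $t_{a+1}/t_a\to\infty$. Fix $T$ so that the intervals $[t_a/B,Bt_a]$ are disjoint. Then take $d_2$ so large that, with high probability, $|h^2(x)|$ is within a factor $2$ of $t_{a(x)}$.

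\textit{Narrow layers.} The next $k_n$ layers have width one, and all but the last have the identity activation. The last activation equals $R^a$ on $\{t_a/B\le|t|\le Bt_a\}$ for each $a$, and $0$ elsewhere; the number $R$ is chosen below. Its output is $R^{a(x)}$ with probability at least $1-2/n$.

\textit{Decoding.} The matrix $(\exp(-|u_a-u_b|^2))_{a,b}$ is positive semidefinite. So there are bounded step functions $\psi_a$, supported in $[1,2]$, with $\bE[\psi_a(Z)\psi_b(Z)]=\exp(-|u_a-u_b|^2)$. Let the final hidden layer have the activation $\sigma(t)=\sum_b\psi_b(R^{-b}t)$. As $R\to\infty$, we have $\sigma(R^aZ)\to\psi_a(Z)$ in $L^2$ for each $a$. Choosing first $R$ and then the final width large enough, we obtain $K_n(x,y)\to\exp(-|x-y|^2)$ in probability for all $x,y$.
\end{proof}

\newpage

\section{Supplemental Material}

\subsection{Regular activation functions}

Here $\|\cdot\|_p$ is the $L^p$-norm, and a function on $\bR$ is regarded as a random variable under the standard Gaussian measure.

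\begin{lemma}\label{lem:regular}
Let $\sigma$ be locally Lipschitz with $0<\|\sigma\|_2<\infty$. Suppose that its even part and its odd part both satisfy $\|u'\|_4\le A\sqrt{\Var u}$. Then $\sigma$ is $(2+6A)^4$-regular.
\end{lemma}
\begin{proof}
Let $u$ be one of the two parts, and let $X,Y$ have correlation $\cos\theta$ with $0\le\theta\le\pi/2$. We use the rotation argument of Maurey and Pisier \cite{Pisier}. Let $X_t=X\cos t+\tilde X\sin t$, where $\tilde X$ is an independent copy of $X$, and take $Y=X_\theta$. The derivative $\dot X_t$ is standard Gaussian and independent of $X_t$. Integrating $u'(X_t)\dot X_t$ gives $\|u(X)-u(Y)\|_4\le3^{1/4}\theta\|u'\|_4$. The Hermite expansion gives
\[
\|u(X)-u(Y)\|_2^2\ge2(1-\cos\theta)\Var u\ge\frac8{\pi^2}\theta^2\Var u.
\]
Hence $\|u(X)-u(Y)\|_4\le2A\|u(X)-u(Y)\|_2$.

The case $\theta=\pi/2$ and Jensen's inequality give $\|u\|_4\le(1+3A)\|u\|_2$. Since $\bE[u(X)u(Y)]\ge0$, we have $\|u(X)+u(Y)\|_2\ge\sqrt2\|u\|_2$. Thus, for both signs,
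\[
\|u(X)\pm u(Y)\|_4\le\sqrt2(1+3A)\|u(X)\pm u(Y)\|_2.
\]
A pair with arbitrary correlation has the form $(X,\epsilon Y)$ with $\epsilon=\pm1$, and
\[
\sigma(X)\pm\sigma(\epsilon Y)=[\sigma_e(X)\pm\sigma_e(Y)]+[\sigma_o(X)\pm\epsilon\sigma_o(Y)].
\]
The two brackets are orthogonal in $L^2$, by the symmetry $(X,Y)\mapsto(-X,-Y)$. The triangle inequality in $L^4$ therefore costs only a further factor $\sqrt2$.
\end{proof}

\begin{example}\label{ex:regular}
Every nonzero locally Lipschitz function with polynomially bounded derivative is $\kappa$-regular for some $\kappa$. A single $\kappa$ serves for all nonzero functions $a+bt+c|t|$, which include the shaped ReLUs of \cite{Zhang,LNR}. A single $\kappa$ also serves for $\tanh(\varepsilon t)$ with $0<\varepsilon\le1$, since its derivative is at most $\varepsilon$ and $|\tanh(\varepsilon t)|\ge\varepsilon|\tanh t|$.
\end{example}

\subsection{The estimate for one layer}

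The point of the next lemma is that the bound involves only $\|H\|$, although the derivatives of $H$ may be unbounded near $\pm1$. The proof uses Fisher's coordinate $r=\tanh t$.

\begin{lemma}\label{lem:onelayer}
Let $\sigma$ be $\kappa$-regular. Let $X,Y\in\bR^d$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $r$. Let $\varrho$ be the inner product of $\sigma(X)/|\sigma(X)|$ and $\sigma(Y)/|\sigma(Y)|$. Then, for every $H\in\cA$,
\[
|\bE H(\varrho)-H(\hat\sigma(r))|\le C\kappa\|H\|/d.
\]
\end{lemma}
\begin{proof}
We may assume $\|H\|=\|\sigma\|_2=1$. If $\hat\sigma(r)=\pm1$, then $\sigma(Y)=\pm\sigma(X)$ almost surely. So $\varrho=\hat\sigma(r)$ unless $\sigma(X)=0$, and this event has probability at most $\kappa/d$ by Chebyshev's inequality.

Otherwise write $\hat\sigma(r)=\tanh t$. Put $U_\pm=\sigma(X)\pm\sigma(Y)$, $v_\pm=2(1\pm\tanh t)$, and
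\[
a=\frac{|U_+|^2}{d\,v_+},\qquad b=\frac{|U_-|^2}{d\,v_-},\qquad c=\frac{\langle U_+,U_-\rangle}{d\sqrt{v_+v_-}},\qquad\xi=(a-1,\,b-1,\,c).
\]
Then $\bE\xi=0$. Regularity and the Cauchy--Schwarz inequality give $\bE|\xi|^2\le3\kappa/d$.

If $|\xi|\le1/4$, then $ab>c^2$, so $\sigma(X)$ and $\sigma(Y)$ are linearly independent. Writing $\varrho=\tanh t'$, we have
\[
\sinh t'=\frac\varrho{\sqrt{1-\varrho^2}}=\frac{|U_+|^2-|U_-|^2}{2\sqrt{|U_+|^2|U_-|^2-\langle U_+,U_-\rangle^2}}=\frac{e^ta-e^{-t}b}{2\sqrt{ab-c^2}}=\lambda\sinh u,
\]
where $u=t+\frac12\log(a/b)$ and $\lambda=(1-c^2/(ab))^{-1/2}\in[1,2]$. Moreover,
\[
\frac{\partial t'}{\partial u}=\frac\lambda{\sqrt{1+(\lambda^2-1)\tanh^2u}},\qquad\frac{\partial t'}{\partial\lambda}=\frac{\tanh u}{\sqrt{1+(\lambda^2-1)\tanh^2u}}.
\]
These are smooth functions of $(\lambda,\tanh u)\in[1,2]\times[-1,1]$. So the first two derivatives of $\xi\mapsto t'$ on $|\xi|\le1/4$ are bounded uniformly in $t$.

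On the strip $|\operatorname{Im}\zeta|<\pi/4$ we have $|\tanh\zeta|<1$, so $H\circ\tanh$ is holomorphic there and bounded by $1$. By Cauchy's estimates, its first two derivatives on $\bR$ are bounded by a universal constant. Taylor's formula now gives a deterministic vector $g$ with $|g|\le C$ and
\[
|H(\varrho)-H(\tanh t)-\langle g,\xi\rangle|\le C|\xi|^2
\]
whenever $|\xi|\le1/4$. Since $|H|\le1$, the same inequality holds for $|\xi|>1/4$ with a larger $C$. Taking expectations completes the proof.
\end{proof}

\subsection{Chains of unit vectors}

\begin{lemma}\label{lem:chain}
Let $F\in\cS$ and $G=1-F$. Let $h_0,\dots,h_N$ be unit vectors, and put
\[
r_{ij}=\langle h_i,h_j\rangle,\qquad\mu=\max_iG(r_{i-1,i}),\qquad M=\max_{i<j}|(wF')(r_{ij})|.
\]
Then $G(r_{0N})\le C(\mu+M\log N)$.
\end{lemma}
\begin{proof}
Write $F=\sum_kp_kr^k$. We may assume $G(r_{0N})>0$. Dividing $G$ and $F'$ by $1-p_0$, we may also assume $p_0=0$. Then $2\ge G(r)\ge G(|r|)\ge1-|r|$. We use two pseudometrics on the indices:
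\[
\sqrt{G(r_{ij})}=\Bigl(\frac12\sum_kp_k|h_i^{\otimes k}-h_j^{\otimes k}|^2\Bigr)^{1/2},\qquad\pi_{ij}:=\sqrt{1-|r_{ij}|}=\min_\pm\frac{|h_i\pm h_j|}{\sqrt2}.
\]
The following observation holds in any pseudometric space.
\begin{itemize}
\item[$(*)$] Suppose that a chain has steps of length at most $t$ and reaches distance $3t$ from its starting point. Then the starting point, the first point at distance at least $t$ from it, and the first point at distance at least $3t$ from it have mutual distances in $[t,6t]$.
\end{itemize}

Put $s=\sqrt{G(r_{0N})}/24\le1/16$. If $\mu>s^2$, we are done, so assume $\mu\le s^2$. Let $m$ be the first index whose $\sqrt G$-distance from $0$ is at least $3s$. For $i,j\le m$, we have $\sqrt{G(r_{ij})}\le8s\le1/2$, and hence $|r_{ij}|\ge3/4$. Since $|h_i+h_j+h_k|^2\ge0$, any three indices in $\{0,\dots,m\}$ contain a pair with positive inner product. By $(*)$, there are therefore $a<b\le m$ with $r_{ab}>0$ and $G(r_{ab})\ge s^2$.

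The function $\psi(u)=G(1-u)$ is increasing and concave on $[0,1]$, and $\psi(0)=0$. Put $p=\max_i\pi_{i-1,i}$. Then
\[
\psi(p^2)\le\mu,\qquad\psi(\pi_{ab}^2)\ge s^2,\qquad0<\pi_{ab}\le Np.
\]
Let $p\le t\le\pi_{ab}/6$, and apply $(*)$ to $\pi$ and the chain from $a$ to $b$. We find a pair with $r_{ij}>0$ and $t\le\pi_{ij}\le6t$. Since $w(r_{ij})\ge1-r_{ij}=\pi_{ij}^2$, we have
\[
M\ge\pi_{ij}^2\,\psi'(\pi_{ij}^2)\ge t^2\psi'(36t^2).
\]
Thus $\psi'(u)\le36M/u$ for $36p^2\le u\le\pi_{ab}^2$. Integrating over this interval, which may be empty, and using concavity, we obtain
\[
s^2\le\psi(\pi_{ab}^2)\le\psi\bigl(\min\{36p^2,\pi_{ab}^2\}\bigr)+72M\log N\le36\mu+72M\log N.\qedhere
\]
\end{proof}

\end{document}
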